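\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,times,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\begin{center}
\LARGE On singular values in the reduced-rank regression:
a short proof by removing one column
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{center}
\textbf{Abstract}
\end{center}

\begin{quotation}
We give a short proof of Kargin's theorems on the estimation of singular
values in a Gaussian reduced-rank regression whose three dimensions grow
proportionally. Removing one column of the noise matrix and transposing the
rest gives an exact scalar identity. One application of this identity yields
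the Marchenko--Pastur and Wachter laws together, and an induction on it yields
the sharp bound on the norm of the noise. The consistency and the asymptotic
normality of the estimators then follow by counting eigenvalues at a single
real point. No theorem of random matrix theory or free probability is assumed.
\end{quotation}

\section{Introduction}

The subject of this paper is the regression model
\begin{equation}
Y=XA+U,\qquad A=\sum_{i=1}^{s}\theta_i u_i v_i^{\ast}. \label{model}
\end{equation}
The $N$-by-$p$ matrix $X$ contains the predictors ($N\geq p$), and the
$N$-by-$r$ matrices $Y$ and $U$ contain the responses and the noise. The
systems $\{u_i\}\subset\R^p$ and $\{v_i\}\subset\R^r$ are orthonormal and
non-random, and neither $s$ nor $\theta_1\geq\ldots\geq\theta_s>0$ depends on
$N$. The model goes back to Anderson (1951) \cite{anderson} and Izenman (1975)
\cite{izenman}. We study it in the following regime.

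\textbf{Assumption A1.} \textit{The ratios $N/p$ and $N/r$ have finite limits
$1+\lambda\geq1$ and $\mu>0$ as $N\to\infty$.}

We write $\beta\df\lim p/r=\mu/(1+\lambda)$.

Kargin (2015) \cite{kargin} asked what can be learned about the $\theta_i$ from
\begin{equation*}
\widehat{A}\df(X^{\ast}X)^{-1}X^{\ast}Y
\qquad\text{and}\qquad \widehat{Y}\df X\widehat{A}.
\end{equation*}
His main results give the limit distribution of the singular values of these
matrices, and show that each $\theta_i$ above a threshold can be estimated
consistently from $\widehat{A}$ (Theorems 2.3 and 2.4 in \cite{kargin}). We
prove both, together with the version for $\widehat{Y}$ and the central limit
theorem (Theorems 2.5 and 2.6 there). That paper also deduces Tracy--Widom
limits for $A=0$ from the theorems of Johnstone
\cite{johnstone01,johnstone08}. We neither use nor reprove those corollaries.

The proofs in \cite{kargin} rely on the joint eigenvalue density of the Jacobi
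ensemble, the laws of Marchenko and Pastur \cite{mp} and of Wachter
\cite{wachter}, the perturbation theory of Benaych-Georges and Nadakuditi
\cite{bgn}, free cumulants, and central limit theorems from \cite{baiyao} and
\cite{dp}. The perturbation step can now be done more simply by an inertia
count, as in Huang (2018) \cite{huang} and Shmalo (2026) \cite{shmalo}, and we
adopt this method. Like the method of \cite{bgn}, it needs two facts about the
noise: the limit of its spectral distribution and the limit of its norm. The
shortest route to both that we know for $\widehat{A}$ follows Dette and Nagel
(2009) \cite{dn}. One derives the Jacobi density, passes to the tridiagonal
model of Killip and Nenciu \cite{kn}, compares its eigenvalues with the zeros
of Jacobi polynomials, and invokes the asymptotics of these zeros. The matrix
$\widehat{Y}$ needs the parallel results for Wishart matrices.

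We replace all of these steps by one identity, formula (\ref{key}) below, and
two short deductions from it. The noise in $\widehat{A}$ has a matrix Student
distribution. This family, like the Gaussian one, is closed under
transposition and under removal of a column, so the two cases can be treated
at once. The remaining tools are linear algebra, a Chernoff bound, the
Stieltjes inversion formula and Lyapunov's central limit theorem.

Several of the ideas are classical. The matrix Student distribution and its
factorization are found in Dickey (1967) \cite{dickey}. Removing a column is
the usual way to derive the Marchenko--Pastur equation \cite{mp,bs}. Iterating
(\ref{key}) produces a continued fraction of the kind attached to the
bidiagonal models of Silverstein \cite{silverstein} and of Edelman and Sutton
\cite{es}, and Silverstein used his model to locate the extreme Wishart
eigenvalues. Our induction is a discrete Riccati comparison (compare
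\cite{rrv}). The contribution here is to run the recursion directly on the
regression noise, with an explicit bound that is preserved at every step.

Section \ref{results} states the theorems and Section \ref{proofs} proves
them. Section \ref{conclusion} is a summary. Appendix \ref{appendix} recovers
the limit distribution from its quadratic equation.

\section{Major results}
\label{results}

\subsection{Limit distribution of the squared singular values}

The two cases are distinguished by a pair of parameters:
\begin{equation*}
(c,\gamma)=(0,1)\ \text{ for }\widehat{Y},\qquad
(c,\gamma)=(1,\lambda\beta)\ \text{ for }\widehat{A}.
\end{equation*}
Objects that depend on this pair carry the subscript $Y$ or $A$ when the case
matters. Let $\nu$ be the measure with an atom of mass $(1-\beta)_+$ at zero
and with the following density on $(0,\infty)$:
\begin{equation}
\frac{\sqrt{(-\Delta(x))_+}}{2\pi x(1+cx)},\qquad
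\Delta(x)\df(\gamma x-1-\beta)^2-4\beta(1+cx). \label{density}
\end{equation}
Then $\nu_Y$ is the Marchenko--Pastur law $\bP_{MP}^{(\beta)}$. In the other
case
\begin{equation*}
-\Delta(x)=-(\beta-1)^2+2\beta[(1+\beta)\lambda+2]x-\beta^2\lambda^2x^2,
\end{equation*}
so $\nu_A$ is the form of Wachter's law denoted by $\bP^{(\lambda,\beta)}$ in
\cite{kargin}. We call a matrix or a vector \emph{standard Gaussian} if its
entries are i.i.d.\ $\mathcal{N}(0,1)$.

\begin{theorem}
\label{thm_bulk}
Let $A=0$ and let Assumption A1 hold. Let $U$ be standard Gaussian, and let
$X$ have full rank and be independent of $U$.\\
(i) Almost surely, the empirical eigenvalue distribution of
$\widehat{Y}^{\ast}\widehat{Y}/r$ converges weakly to $\nu_Y$.\\
(ii) If $X$ is standard Gaussian, then almost surely the empirical eigenvalue
distribution of $\widehat{A}^{\ast}\widehat{A}$ converges weakly to $\nu_A$.
\end{theorem}

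The theorem includes the case $\lambda=0$, in which $\nu_A$ has unbounded
support.

\subsection{Consistent estimation of singular values}

If $\gamma>0$, the upper edge of the support of $\nu$ is the larger zero of
$\Delta$. Denote it by $\rho^2$, with $\rho>0$. For $x>\rho^2$ and $t>\rho$, put
\begin{gather*}
G(x)\df\int\frac{\nu(dy)}{x-y},\qquad
\widetilde{G}(x)\df\beta^{-1}G(x)+\frac{1-\beta^{-1}}{x},\\
D(t)\df\bigl[t^2G(t^2)\widetilde{G}(t^2)\bigr]^{-1/2}.
\end{gather*}
Both $G$ and $\widetilde{G}$ are Stieltjes transforms of probability measures
on $[0,\rho^2]$, and $t/(t^2-y)$ decreases to zero as $t$ grows. Hence $D$ is a
continuous increasing bijection of $(\rho,\infty)$ onto
$(\overline{\theta},\infty)$, where $\overline{\theta}\df D(\rho+)$. We write
$\sigma_i(\cdot)$ for the $i$-th largest singular value.

\begin{theorem}
\label{thm_outliers}
In the model (\ref{model}), let $X$ and $U$ be independent and standard
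Gaussian, and let Assumption A1 hold with $\lambda>0$. The following holds
almost surely for each $i\leq s$.\\
(i) If $\theta_i>\overline{\theta}_A$, then
$D_A(\sigma_i(\widehat{A}))\to\theta_i$. Otherwise
$\sigma_i(\widehat{A})\to\rho_A$.\\
(ii) If $\sqrt{\mu}\,\theta_i>\overline{\theta}_Y$, then
$\mu^{-1/2}D_Y(\sigma_i(\widehat{Y}/\sqrt{r}))\to\theta_i$. Otherwise
$\sigma_i(\widehat{Y}/\sqrt{r})\to\rho_Y$.
\end{theorem}

\textbf{Remarks:} 1. Theorem 2.5 in \cite{kargin} has the condition
$\theta_i>\overline{\theta}_Y$, without the factor $\sqrt{\mu}$. The factor is
necessary, because the signal in $\widehat{Y}/\sqrt{r}$ has singular values
tending to $\sqrt{\mu}\,\theta_i$.

2. The theorem requires an almost sure bound on the norm of the noise, which
weak convergence does not provide. This bound is a hypothesis in \cite{bgn}
and is used tacitly in \cite{kargin}. We prove it in Lemma \ref{lem_norm}.

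\subsection{CLT for the estimator of the singular values}

Let $Z=(X^{\ast}X)^{-1}X^{\ast}U$, and define $D_N$ in the same way as $D$,
using
\begin{equation*}
G_N(x)\df\frac1r\Tr(x-Z^{\ast}Z)^{-1},\qquad
\widetilde{G}_N(x)\df\frac1p\Tr(x-ZZ^{\ast})^{-1}.
\end{equation*}
For $\theta>\overline{\theta}_A$, let $\sigma=D_A^{-1}(\theta)$. With
$G=G_A$, $\widetilde{G}=\widetilde{G}_A$ and their derivatives evaluated at
$\sigma^2$, put
\begin{gather*}
\kappa_1^2=-2\sigma^2(G'+G^2),\qquad
\kappa_2^2=-\frac{2\sigma^2}{\beta}(\widetilde{G}'+\widetilde{G}^2),\qquad
\tau^2=-(\sigma^2\widetilde{G}'+\widetilde{G}),\\
\omega^2=\theta^4\tau^2+\tfrac14\theta^6\sigma^2
\bigl(\widetilde{G}^2\kappa_1^2+G^2\kappa_2^2\bigr).
\end{gather*}

\begin{theorem}
\label{thm_clt}
Under the assumptions of Theorem \ref{thm_outliers}, let $A=\theta uv^{\ast}$
with $\theta>\overline{\theta}_A$. Then
$\sqrt{r}\,\bigl(D_N(\sigma_1(\widehat{A}))-\theta\bigr)$ converges in
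distribution to $\mathcal{N}(0,\omega^2)$.
\end{theorem}

\textbf{Remark:} In \cite{kargin}, the condition $\theta>\overline{\theta}_A$
is implicit in the definition of $\sigma$. Formula (13) there defines $G_N$
with $p$ in place of $r$. We use the normalization of formula (14) and of the
proof in that paper.

\section{Proofs of the main results}
\label{proofs}

\subsection{Proof of Theorem \ref{thm_bulk}}

Put $n=r$ if $c=0$ and $n=N-p$ if $c=1$, so that $n/r\to\gamma$. Keeping $n$
fixed, let $T(j,k)$ be the distribution on real $j$-by-$k$ matrices with
density proportional to
\begin{equation*}
\exp\bigl(-\tfrac n2\Tr ZZ^{\ast}\bigr)\quad(c=0),\qquad
\det(I+ZZ^{\ast})^{-(n+j+k)/2}\quad(c=1).
\end{equation*}
It is invariant under left and right orthogonal transformations, and
transposition takes it to $T(k,j)$. We allow $j=0$, in which case $Z$ is empty
and $Z^{\ast}Z=0$.

The noise has distribution $T(p,r)$ in both of our problems. Indeed, the
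matrix $O=X(X^{\ast}X)^{-1/2}$ has orthonormal columns, and
\begin{equation}
\widehat{Y}/\sqrt{r}=O(B+Z),\qquad
B=(X^{\ast}X)^{1/2}A/\sqrt{r},\quad Z=O^{\ast}U/\sqrt{r}. \label{repY}
\end{equation}
Here $Z$ is independent of $X$ and has distribution $T(p,r)$ with $c=0$. Next,
\begin{equation}
\widehat{A}=A+Z,\qquad Z=(X^{\ast}X)^{-1}X^{\ast}U. \label{repA}
\end{equation}
Given $X$, the columns of this $Z$ are independent
$\mathcal{N}(0,(X^{\ast}X)^{-1})$. For standard Gaussian $X$, the density of
$Z$ is therefore proportional to
\begin{equation*}
\int\det(X^{\ast}X)^{r/2}
\exp\bigl(-\tfrac12\Tr X(I+ZZ^{\ast})X^{\ast}\bigr)\,dX.
\end{equation*}
The substitution $X\mapsto X(I+ZZ^{\ast})^{-1/2}$ shows that this is a
constant times $\det(I+ZZ^{\ast})^{-(N+r)/2}$. Thus $Z\sim T(p,r)$ with $c=1$.

For a real $x$, write $F(Z)\df Z^{\ast}Z(x-Z^{\ast}Z)^{-1}$. The following
lemma is the basis of the paper.

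\begin{lemma}
\label{lem_column}
Let $Z\sim T(j,k)$ with $j,k\geq1$. Write $Z=(z,\,W^{\ast})$, where $z$ is the
first column, and put $\xi=(I+cW^{\ast}W)^{-1/2}z$.\\
(a) $W$ and $\xi$ are independent, and $W\sim T(k-1,j)$. The variable
$|\xi|^2$ is distributed as $\chi^2_j/n$ if $c=0$, and as a ratio
$\chi^2_j/\chi^2_{n+k}$ of independent variables if $c=1$.\\
(b) For $x<0$ or $x>\|W\|^2$, let $f'=\xi^{\ast}F(W)\xi/|\xi|^2$ and
$q=|\xi|^2(1+(1+cx)f')/x$. If $x>\|W\|^2$ and $q<1$, then $x>\|Z\|^2$. In that
case, and also for every $x<0$, the entry $f=F(Z)_{11}$ satisfies
\begin{equation}
\frac{f}{1+f}=q=\frac{|\xi|^2}{x}\bigl(1+(1+cx)f'\bigr). \label{key}
\end{equation}
\end{lemma}

\textbf{Proof:} Part (a) is clear for $c=0$. Let $c=1$. Since
$ZZ^{\ast}=W^{\ast}W+zz^{\ast}$, we have
$\det(I+ZZ^{\ast})=\det(I+W^{\ast}W)(1+|\xi|^2)$. Also
$dz=\det(I+W^{\ast}W)^{1/2}d\xi$. The density of $(W,\xi)$ is thus
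proportional to
\begin{equation*}
\det(I+W^{\ast}W)^{-(n+j+k-1)/2}\,(1+|\xi|^2)^{-(n+j+k)/2}.
\end{equation*}
The second factor is the Student density of a standard Gaussian vector in
$\R^j$ divided by an independent $\chi_{n+k}$.

For (b), the identity
$\frac{1+cy}{x-y}=\frac1x\bigl(1+(1+cx)\frac{y}{x-y}\bigr)$ shows that
$q=z^{\ast}(x-W^{\ast}W)^{-1}z$. If $x<0$, then $q\leq0$. If $x>\|W\|^2$, then
$x-W^{\ast}W-zz^{\ast}$ is positive definite exactly when $q<1$. In both cases
the Sherman--Morrison formula gives
$f=z^{\ast}(x-ZZ^{\ast})^{-1}z=q/(1-q)$. \hfill$\square$

\medskip
We use only one tail estimate. Put $\delta=N^{2/3}$. If $S$ is a symmetric
matrix of size $O(N)$ and norm $O(1)$, and $g$ is a standard Gaussian vector,
then
\begin{equation}
\bP\bigl(|g^{\ast}Sg-\Tr S|>\delta\bigr)=O\bigl(e^{-N^{1/6}}\bigr).
\label{tail}
\end{equation}
To see this, diagonalize $S$, apply Markov's inequality to
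$\exp(\pm N^{-1/2}(g^{\ast}Sg-\Tr S))$, and use
$\E e^{t(g_1^2-1)}\leq e^{2t^2}$ for $|t|\leq1/4$. The case $S=I$ controls the
$\chi^2$ variables.

\begin{lemma}
\label{lem_iso}
Let $Z\sim T(j,k)$, where $j/N$ and $k/N$ have positive finite limits. Let $u$
and $v$ be unit vectors independent of $Z$, and let $\varphi$ be a bounded
Borel function on $[0,\infty)$. Then almost surely
\begin{equation*}
v^{\ast}\varphi(Z^{\ast}Z)v-k^{-1}\Tr\varphi(Z^{\ast}Z)\to0.
\end{equation*}
If $\varphi$ has compact support, then also
$u^{\ast}Z\varphi(Z^{\ast}Z)v\to0$ almost surely.
\end{lemma}

\textbf{Proof:} By invariance, the distributions of both quantities are
unchanged if we take $u=g/|g|$ and $v=g'/|g'|$, where $g$ and $g'$ are standard
Gaussian and $g,g',Z$ are independent. Condition on $Z$ and apply (\ref{tail})
to $|g|^2$, $|g'|^2$, $g'^{\ast}\varphi(Z^{\ast}Z)g'$ and
$g^{\ast}Z\varphi(Z^{\ast}Z)g'$. The last of these is a traceless quadratic form
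in $(g,g')$. It follows that both quantities are $O(N^{-1/3})$ outside events
of summable probability, and the Borel--Cantelli lemma applies.
\hfill$\square$

\medskip
Now let $Z\sim T(p,r)$, fix $x<0$, and put $h_N=r^{-1}\Tr F(Z)$. The function
$y/(x-y)$ is monotone on $[0,\infty)$, vanishes at $0$, and takes values in
$(-1,0]$. The eigenvalues of $ZZ^{\ast}$ and $W^{\ast}W$ interlace, so
$|\Tr F(Z)-\Tr F(W)|\leq1$. Lemma \ref{lem_iso}, applied to $Z$ and to $W$, and
Lemma \ref{lem_column}(a) with (\ref{tail}) give, almost surely,
\begin{equation*}
f=h_N+o(1),\qquad f'=\frac{h_N}{\beta}+o(1),\qquad
|\xi|^2\to\frac{\beta}{\gamma+c}.
\end{equation*}
Multiply (\ref{key}) by $x(1+f)(\gamma+c)$ and substitute these values. The
result is $Q_x(h_N)\to0$, where
\begin{equation}
\begin{split}
Q_x(h)&\df(1+h)(\beta+h)-xh(\gamma-ch)\\
&=(1+cx)h^2-(\gamma x-1-\beta)h+\beta.
\end{split}
\label{quadratic}
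\end{equation}
Almost surely this holds for all rational $x<0$ at once. Then every limit
point $\nu'$ of the empirical eigenvalue distributions of $Z^{\ast}Z$, taken on
the compact space $[0,\infty]$, satisfies
\begin{equation}
Q_x\Bigl(\int\frac{y}{x-y}\,\nu'(dy)\Bigr)=0
\qquad\text{for all rational }x<0. \label{limit_eq}
\end{equation}
The discriminant of $Q_x$ is $\Delta(x)$, and Stieltjes inversion gives
$\nu'=\nu$ (Lemma \ref{lem_inversion}). By (\ref{repY}) and (\ref{repA}), this
proves both parts of the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{thm_outliers}}

We first bound the norm of the noise, using (\ref{key}) with positive $x$.

\begin{lemma}
\label{lem_norm}
If $\gamma>0$ and $Z\sim T(p,r)$, then $\limsup\|Z\|\leq\rho$ almost surely.
\end{lemma}

\textbf{Proof:} Fix $x>\rho^2$. Then $\Delta(x)>0$, and $\gamma x>1+\beta$
because $\Delta$ is negative at $(1+\beta)/\gamma$. Hence $Q_x$ has two
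distinct positive roots. Choose $h$ between them and put $H=hr$. Since
$Q_x(h)<0$, for large $N$ we have
\begin{equation}
(j+\delta+H)(k+\delta+H)\leq xH(n-cH-2\delta) \label{barrier}
\end{equation}
when $(j,k)=(p,r)$. The same inequality then holds whenever $j\leq p$ and
$k\leq r$, or $j\leq r$ and $k\leq p$. For such a pair with $j\geq0$ and
$k\geq1$, let $\varepsilon(j,k)$ be the probability that the statement
\begin{equation}
\|Z\|^2<x\quad\text{and}\quad v^{\ast}F(Z)v\leq\frac{H}{k+\delta}
\label{claim}
\end{equation}
fails, where $Z\sim T(j,k)$ and $v$ is an independent unit vector. By
invariance, the choice of $v$ does not matter. Clearly $\varepsilon(0,k)=0$.

Let $j\geq1$. By Lemma \ref{lem_column}(a) and (\ref{tail}), outside an event
of probability at most $\varepsilon(k-1,j)+O(e^{-N^{1/6}})$ we have
\begin{equation*}
\|W\|^2<x,\qquad 0\leq f'\leq\frac{H}{j+\delta},\qquad
|\xi|^2\leq\frac{j+\delta}{n+ck-\delta}.
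\end{equation*}
These bounds and (\ref{barrier}) give
\begin{equation*}
q\leq\frac{(j+\delta+H)/x+cH}{n+ck-\delta}
\leq\frac{H}{k+\delta+H}\cdot\frac{n+ck-(2-c)\delta}{n+ck-\delta}
\leq\frac{H}{k+\delta+H}.
\end{equation*}
By Lemma \ref{lem_column}(b), $\|Z\|^2<x$ and $f=q/(1-q)\leq H/(k+\delta)$,
which is (\ref{claim}). Therefore
\begin{equation*}
\varepsilon(j,k)\leq\varepsilon(k-1,j)+O\bigl(e^{-N^{1/6}}\bigr),
\end{equation*}
uniformly in $j$ and $k$. Each step lowers $j+k$ by one, so
$\varepsilon(p,r)=O(Ne^{-N^{1/6}})$. This is summable in $N$, and the lemma
follows. \hfill$\square$

\medskip
The next lemma is the inertia count mentioned in the introduction. Let $B$ have
the singular value decomposition $\mathcal{U}\Theta\mathcal{V}^{\ast}$, with
$\Theta$ of size $s$. For $t>\|Z\|$, put
\begin{equation*}
L=\begin{pmatrix}tI_p&-Z\\-Z^{\ast}&tI_r\end{pmatrix},\qquad
E=\begin{pmatrix}\mathcal{U}&0\\0&\mathcal{V}\end{pmatrix},\qquad
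J=\begin{pmatrix}0&\Theta\\ \Theta&0\end{pmatrix},
\end{equation*}
and
\begin{equation*}
M(t)\df E^{\ast}L^{-1}E=
\begin{pmatrix}
t\,\mathcal{U}^{\ast}(t^2-ZZ^{\ast})^{-1}\mathcal{U}&
\mathcal{U}^{\ast}Z(t^2-Z^{\ast}Z)^{-1}\mathcal{V}\\
\mathcal{V}^{\ast}(t^2-Z^{\ast}Z)^{-1}Z^{\ast}\mathcal{U}&
t\,\mathcal{V}^{\ast}(t^2-Z^{\ast}Z)^{-1}\mathcal{V}
\end{pmatrix}.
\end{equation*}

\begin{lemma}
\label{lem_count}
The eigenvalues of $JM(t)$ are real. The number of them that exceed $1$ equals
the number of singular values of $B+Z$ that exceed $t$.
\end{lemma}

\textbf{Proof:} The matrix $L-EJE^{\ast}$ is $L$ with $Z$ replaced by $B+Z$.
Its negative eigenvalues are the numbers $t-\sigma_i(B+Z)$ with
$\sigma_i(B+Z)>t$. Since $L$ is positive definite, Sylvester's law of inertia
shows that there are as many of these as there are eigenvalues of the
symmetric matrix $L^{-1/2}EJE^{\ast}L^{-1/2}$ above $1$. That matrix has the
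same nonzero eigenvalues as $JM(t)$. \hfill$\square$

\medskip
Let $Z\sim T(p,r)$, let $B$ be independent of $Z$, and suppose that
$\Theta\to\diag(\vartheta_1,\ldots,\vartheta_s)$ almost surely, with
$\vartheta_1\geq\ldots\geq\vartheta_s$. Fix $t>\rho$. By Lemma \ref{lem_norm},
for large $N$ the matrix $M(t)$ is unchanged if the function $1/(t^2-y)$ is set
to zero for $y>(\rho^2+t^2)/2$. Lemma \ref{lem_iso} for $Z$ and $Z^{\ast}$,
polarization, and Theorem \ref{thm_bulk} then give
\begin{equation*}
M(t)\to\diag\bigl(t\widetilde{G}(t^2)I_s,\ tG(t^2)I_s\bigr)
\qquad\text{almost surely.}
\end{equation*}
Hence the eigenvalues of $JM(t)$ tend to $\pm\vartheta_i/D(t)$. If $D(t)$
differs from all the $\vartheta_i$, Lemma \ref{lem_count} shows that for large
$N$
\begin{equation*}
\sigma_i(B+Z)>t\quad\text{if and only if}\quad\vartheta_i>D(t).
\end{equation*}
Let $t$ run over the rationals. If $\vartheta_i>\overline{\theta}$, we obtain
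$\sigma_i(B+Z)\to D^{-1}(\vartheta_i)$. Otherwise
$\limsup\sigma_i(B+Z)\leq\rho$. In this case the limit is $\rho$, because
$\sigma_i(B+Z)\geq\sigma_{i+s}(Z)$ by Weyl's inequality and
$\liminf\sigma_{i+s}(Z)\geq\rho$ by Theorem \ref{thm_bulk}.

Part (i) is the case $B=A$, by (\ref{repA}). For part (ii), take $B$ from
(\ref{repY}). Its nonzero squared singular values are the eigenvalues of the
$s$-by-$s$ matrix with entries $\theta_i\theta_j(Xu_i)^{\ast}(Xu_j)/r$. The
vectors $Xu_i$ are independent and standard Gaussian in $\R^N$, so by
(\ref{tail}) this matrix tends almost surely to $\diag(\mu\theta_i^2)$. Thus
$\vartheta_i=\sqrt{\mu}\,\theta_i$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm_clt}}

Fix $\eta\in\R$. The function $D_N$ is an increasing bijection of
$(\|Z\|,\infty)$ onto $(0,\infty)$, so for large $N$ we can define $t_N$ by
$D_N(t_N)=\theta+\eta/\sqrt{r}$. This point depends only on the singular values
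of $Z$. By the preceding results, almost surely $D_N\to D_A$ on
$(\rho_A,\infty)$, hence $t_N\to\sigma$, and $\sigma_1(\widehat{A})>\|Z\|$ for
large $N$.

Write $M(t_N)=\left(\begin{smallmatrix}a&b\\b&d\end{smallmatrix}\right)$. The
eigenvalues of $JM(t_N)$ are $\theta(b\pm\sqrt{ad})$. By Lemma \ref{lem_count},
\begin{equation}
\bP\Bigl(\sqrt{r}\bigl(D_N(\sigma_1(\widehat{A}))-\theta\bigr)>\eta\Bigr)
=\bP\bigl(b+\sqrt{ad}>\theta^{-1}\bigr)+o(1). \label{event}
\end{equation}

Condition on the singular values $s_i$ of $Z$, and set $s_i=0$ for
$i>\min(p,r)$. By invariance, we may take $Z$ diagonal, $u=g/|g|$ and
$v=g'/|g'|$, with independent standard Gaussian $g$ and $g'$ (a representation
also suggested in \cite{kargin}). Let $\alpha_i=t_N/(t_N^2-s_i^2)$. The averages
of the $\alpha_i$ over $i\leq p$ and over $i\leq r$ are
$\bar a=t_N\widetilde{G}_N(t_N^2)$ and $\bar d=t_NG_N(t_N^2)$, and
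\begin{gather*}
a-\bar a=\sum_{i\leq p}\frac{(\alpha_i-\bar a)(g_i^2-1)}{|g|^2},\qquad
d-\bar d=\sum_{i\leq r}\frac{(\alpha_i-\bar d)(g_i'^2-1)}{|g'|^2},\\
b=\sum_{i\leq\min(p,r)}\frac{s_i}{t_N^2-s_i^2}\,\frac{g_ig_i'}{|g||g'|}.
\end{gather*}
For almost every sequence of conditions, the coefficients are bounded for
large $N$. The triples $(g_i^2-1,\,g_i'^2-1,\,g_ig_i')$ are independent with
covariance matrix $\diag(2,2,1)$, and $|g|^2/p$ and $|g'|^2/r$ tend to $1$. By
Lyapunov's theorem, $\sqrt{r}\,(a-\bar a,\,d-\bar d,\,b)$ converges to a
centered Gaussian vector with independent components. By Theorem
\ref{thm_bulk} and Lemma \ref{lem_norm}, their variances are
\begin{gather*}
\lim\frac{2r}{p^2}\sum_{i\leq p}(\alpha_i-\bar a)^2=\kappa_2^2,\qquad
\lim\frac{2}{r}\sum_{i\leq r}(\alpha_i-\bar d)^2=\kappa_1^2,\\
\lim\frac1p\sum_{i\leq p}\frac{s_i^2}{(t_N^2-s_i^2)^2}=\tau^2.
\end{gather*}
We have $(\bar a\bar d)^{1/2}=(\theta+\eta/\sqrt{r})^{-1}$, and the gradient of
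$\sqrt{ad}$ at $(\bar a,\bar d)$ tends to
$\frac12\theta\sigma(G,\widetilde{G})$. Therefore
\begin{equation*}
\sqrt{r}\,\bigl(b+\sqrt{ad}-\theta^{-1}\bigr)\to
\mathcal{N}\bigl(-\eta/\theta^2,\ \omega^2/\theta^4\bigr)
\end{equation*}
in distribution. By bounded convergence, this also holds without conditioning.
Since $\omega^2\geq\theta^4\tau^2>0$, the probability in (\ref{event}) tends to
$\bP(\mathcal{N}(0,\omega^2)>\eta)$. \hfill$\square$

\section{Conclusion}
\label{conclusion}

The estimation theorems of \cite{kargin} depend on the limit spectrum and the
norm of two noise matrices. We obtained all four facts from identity
(\ref{key}). For negative $x$, one step gives the equation $Q_x(h)=0$ for the
limit distribution. For positive $x$, any $h>0$ with $Q_x(h)<0$ gives a bound
that is preserved at every step, and such an $h$ exists as soon as $x$ passes
the edge of the spectrum. No joint eigenvalue density, tridiagonal model or
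orthogonal polynomial is needed.

The argument uses the Gaussian assumption of \cite{kargin} in an essential way,
through Lemma \ref{lem_column}(a). It locates the edge of the spectrum but does
not describe the fluctuations there.

\appendix

\section{The limiting distribution from the quadratic equation}
\label{appendix}

\begin{lemma}
\label{lem_inversion}
If a probability measure $\nu'$ on $[0,\infty]$ satisfies (\ref{limit_eq}),
with the integrand equal to $-1$ at $y=\infty$, then $\nu'=\nu$.
\end{lemma}

\textbf{Proof:} The function $h(z)=\int y(z-y)^{-1}\nu'(dy)$ is analytic on
$\mathbb{C}\setminus[0,\infty)$, so $Q_z(h(z))=0$ throughout this domain.

As $x\to-\infty$, we have $h(x)\to-m$, where $m=\nu'(\{\infty\})$. Dividing the
equation by $x$, we get $m(\gamma+cm)=0$ in the limit. Since $\gamma+c>0$, it
follows that $m=0$.

For $x<0$ we now have $-1<h\leq0$. Hence
$(1+h)(\beta+h)=xh(\gamma-ch)\geq0$, and so $h\geq-\min(1,\beta)$. As
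$x\uparrow0$, $h(x)$ tends to $\nu'(\{0\})-1$, and by the equation this limit is
$-1$ or $-\beta$. Thus $\nu'(\{0\})=(1-\beta)_+$.

Finally, in the upper half-plane $\operatorname{Im}h\leq0$ and
\begin{equation*}
h(z)=\frac{\gamma z-1-\beta\pm\sqrt{\Delta(z)}}{2(1+cz)}.
\end{equation*}
Whichever sign applies, as $\epsilon\downarrow0$ the function $h(x+i\epsilon)$
stays bounded and its imaginary part tends to
$-\sqrt{(-\Delta(x))_+}\,/\,(2(1+cx))$, locally uniformly in $x>0$. The
Stieltjes transform of $\nu'$ is $(1+h(z))/z$. By the inversion formula, the
restriction of $\nu'$ to $(0,\infty)$ has the density (\ref{density}).
\hfill$\square$

\end{document}
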